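# Convergence rates for most local minima of wide shallow neural networks with saturated neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minima of the penalized empirical $L_2$ risk of a tanh network with one hidden layer. The $n$ design points are uniform on the unit sphere of $\mathbb R^d$, $d\ge 15$, and the errors are standard normal. The network has $K\ge n^2$ neurons without biases, its inner weight vectors have a fixed, polynomially large length, and local minima are counted by their activation patterns. Suppose that the regression function is a mixture of threshold neurons whose density is bounded by a small constant. Then, with probability tending to one, all but a fraction $\exp(-Kn^{-1/4})$ of the local minima lie within $O(n^{-d/(2d-1)})$ of the minimal risk and have an $L_2$ error of this order, which is minimax optimal. This proves the landscape conjecture of Choromanska et al. for this model. For an arbitrary bound on the density, the same holds among the local minima within a small constant of the minimal risk. If only the total mass of the mixture is bounded, as in Barron's approximation theory, global minima keep this rate, but most local minima can miss it by a power of $n$.

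## 1 Introduction

### 1.1 Scope of this article

The empirical risk of a neural network is not convex, so a descent method can only be expected to find a local minimum. Choromanska et al. (2015) conjectured that this does little harm. In a large network most local minima should be about as good as the global one, both on the training data and on new data, and the proportion of exceptions should decay exponentially in the size of the network. Their argument replaces the network by a spin glass.

Braun, Kohler, Langer and Walk (2024) showed, under a Fourier decay condition, that a shallow network with very large random inner weights attains the rate $n^{-1/2}$, up to a logarithmic factor, when trained by gradient descent. The inner weights hardly move, a mechanism which they call *representation guessing*. They read this as support for the conjecture, provided that every network with guessed inner weights and optimal outer weights is regarded as a local minimum. Such a network, however, need not be a local minimum with respect to its inner weights. This leaves the following question:

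> *Which rate of convergence is attained by most of the true local minima of the empirical risk?*

We answer it for wide networks whose inner weight vectors range over a large sphere, as the initial weights of Braun et al. (2024) do.

### 1.2 Nonparametric regression

Throughout, $d\ge15$ is fixed, $\mathbb S$ is the unit sphere of $\mathbb R^d$, and $\omega$ is the uniform distribution on $\mathbb S$. We observe
$$Y_i=m(X_i)+\epsilon_i\qquad(i=1,\dots,n),$$
where $X_i\sim\omega$ and $\epsilon_i\sim\mathcal N(0,1)$ are all independent. The $L_2$ error of an estimate $f$ is $\|f-m\|_2^2=\int|f-m|^2\,d\omega$.

Let $s_\theta(x)=\operatorname{sign}(\theta^Tx)$. For a finite signed measure $\pi$ on $\mathbb S$ put $T\pi=\int s_\theta\,\pi(d\theta)$, and write $Ta$ if $\pi$ has density $a$ with respect to $\omega$. We consider the classes
$$\mathcal F_L=\{Ta:\|a\|_\infty\le L\}\ \subset\ \mathcal V_L=\{T\pi:|\pi|(\mathbb S)\le L\}.$$
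Barron (1993) uses his Fourier moment condition to obtain a mixture of threshold neurons of bounded total mass. Braun et al. (2024) use their stronger condition to spread this mass evenly over uniformly drawn neurons. The classes $\mathcal V_L$ and $\mathcal F_L$ express these two properties for neurons without biases.

### 1.3 Penalized least squares neural network estimates

For $\mathbf w=(\alpha_1,\dots,\alpha_K,\theta_1,\dots,\theta_K)\in\mathbb R^K\times\mathbb S^K$ let
$$f_{\mathbf w}(x)=\sum_{k=1}^K\alpha_k\tanh(B\,\theta_k^Tx)$$
and
$$F(\mathbf w)=\frac1n\sum_{i=1}^n|Y_i-f_{\mathbf w}(X_i)|^2+\eta^2K\sum_{k=1}^K\alpha_k^2,\qquad \eta^2=n^{-d/(2d-1)}.$$
The activation function is the centred logistic squasher. We assume
$$K=K_n\ge n^2\quad\text{and}\quad B=B_n\ge n^{c_1},\tag{1.1}$$
where $c_1$ is a sufficiently large constant depending only on $d$.

### 1.4 Local minima

A local minimum always means a local minimum of $F$ on $\mathbb R^K\times\mathbb S^K$, with respect to all weights jointly.

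A *cell* is a vector $S\in\{-1,1\}^n$ of the form $(s_\theta(X_i))_{i\le n}$, and $\mathcal C$ is the set of all cells. The *region* of $S$ is $\{\theta\in\mathbb S:S_i\theta^TX_i\ge0\text{ for all }i\}$. A *pattern* is a tuple $\mathbf S=(S_1,\dots,S_K)\in\mathcal C^K$. It *carries* $\mathbf w$ if each $\theta_k$ lies in the region of $S_k$. Every $\mathbf w$ is carried by some pattern. We count local minima by the patterns which carry them.

### 1.5 Main results

We prove three results in this setting, the first two for $m\in\mathcal F_L$ with $L$ below a constant. Firstly, we determine the number of local minima up to a factor $e^{o(K)}$. Secondly, all but an exponentially small fraction of them are nearly global and attain the minimax rate $n^{-d/(2d-1)}$, without logarithmic factors, although inconsistent local minima exist. For arbitrary $L$, the count and the rate hold among the local minima within a small constant of the minimal risk.

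Thirdly, the bound on the density cannot be replaced by a bound on the total mass. On $\mathcal V_1$ global minima attain the same rate, but for suitable $m$ most local minima have an error of at least the $2/3$-th power of this rate.

### 1.6 Discussion of related results

#### 1.6.1 On the landscape of the empirical risk

Maillard, Ben Arous and Biroli (2020), Asgari, Montanari and Saeed (2025) and Montanari and Saeed (2026) use the Kac–Rice formula to study the expected number of critical points or local minima. They consider a bounded number of neurons and a dimension proportional to $n$. Huang, Loureiro and Sarao Mannelli (2026) describe local minima of high-dimensional shallow ReLU networks. Poor local minima with duplicated neurons go back to Fukumizu and Amari (2000).

#### 1.6.2 On overparametrized neural networks

The closest results are those of Soudry and Hoffer (2017) and Karhadkar et al. (2024). For piecewise linear activation functions they show that the regions containing suboptimal local minima are rare, by volume or by number. We take the counting by patterns from this line of work. Their results concern the unpenalized training error and give no rate of convergence. Moreover, in our model only a fraction of about $2^{-dK}$ of all patterns carries a local minimum, so a statement about most patterns would say nothing about most local minima. Liang, Sun and Srikant (2021) bound the test error of certain local minima in classification. We know of no earlier nonparametric rate for most local minima of a network.

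#### 1.6.3 On related proof strategies

We show that, whatever the residual, each neuron of a local minimum can choose among almost the same number of cells. The relative error in this number is of the order of the distance $u$ between network and regression function, plus a sampling term. A distance $u$ above the optimal order forces the neurons to nearly avoid a set of directions of measure $u^{1-1/(2d-1)}$. For small $u$ this loss outweighs the error.

The appearance of maximal margins for saturated neurons is familiar from Rosset, Zhu and Hastie (2003). Lemma 4.4 combines Maurey's sampling argument (Pisier (1981)) with the moment method of Berman (1973). The cubes of varying size in Lemma 4.6 follow an idea of Krieg and Sonnleitner (2024). Rates for global minimizers over classes like $\mathcal V_L$ are well known, see Barron (1994) and Parhi and Nowak (2023).

### 1.7 Notation

We put $q=d-1$ and $p=1+1/(2q)$. The inner product of $L_2(\omega)$ is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the Euclidean norm. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$ with norm $\|\cdot\|_n$. There a function $g$ stands for the vector with entries $g_i=g(X_i)$. Positive constants $c,C$ depend only on $d$ and $L$ and may change from line to line, while numbered constants are fixed. We write $x\asymp y$ for $cy\le x\le Cy$. Unless stated otherwise, $m$ may depend on $n$.

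### 1.8 Outline

Section 2 treats the class $\mathcal F_L$, Section 3 the class $\mathcal V_1$, and Section 4 contains the proofs.

## 2 Local minima for mixtures with a bounded density

**Theorem 2.1.** *Let $d\ge15$, $L>0$ and $m\in\mathcal F_L$, and assume (1.1). There are $c_2,c_3>0$, depending only on $d$ and $L$, with the following property. Call a local minimum $\mathbf w$ admissible if $F(\mathbf w)\le\min F+c_2$, and let $\mathcal M$ be the set of patterns which carry an admissible local minimum. Then, with probability tending to one:*

*(a)*
$$\Big|\frac1K\log|\mathcal M|-\log\frac{(n/2)^{d-1}}{(d-1)!}\Big|\le c_3\,n^{-1/4}.$$

*(b) For all but at most $\exp(-Kn^{-1/4})\,|\mathcal M|$ patterns in $\mathcal M$, every admissible local minimum $\mathbf w$ carried by the pattern satisfies*
$$F(\mathbf w)-\min F\le c_3\,n^{-\frac d{2d-1}}\qquad\text{and}\qquad\int|f_{\mathbf w}-m|^2\,d\omega\le c_3\,n^{-\frac d{2d-1}}.$$

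If the signal-to-noise ratio is below a constant, no local minimum is excluded.

**Corollary 2.1.** *There is $L_0=L_0(d)>0$ such that for $L\le L_0$ Theorem 2.1 holds with the word "admissible" deleted. If in addition $m\ne0$ does not depend on $n$, then with probability tending to one some local minimum has $L_2$ error at least $c(m)>0$.*

**Remark 1.** By the last assertion, "most" cannot be replaced by "all", however large $K$ is. We make no claim about which local minimum a given algorithm finds.

**Remark 2.** Networks without biases are odd, and so are the functions in $\mathcal F_L$. By (4.1) and the Sobolev embedding theorem, every odd $m\in C^d(\mathbb S)$ belongs to some $\mathcal F_L$.

**Remark 3.** The bound $d\ge15$ comes from the exponents in Lemma 4.4. We do not know whether admissibility can be dropped for large $L$, or whether the theorem holds when the lengths of the inner weight vectors are free.

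The next theorem shows that no estimate has a better rate.

**Theorem 2.2.** *Let $L>0$. In the model of Section 1.2, for $n$ sufficiently large,*
$$\inf_{\hat m_n}\sup_{m\in\mathcal F_L}\mathbf E\int|\hat m_n-m|^2\,d\omega\ge c_4\,n^{-\frac d{2d-1}}.$$

## 3 Local minima for mixtures of bounded total mass

On the larger class, the global minimum and the typical local minimum have different rates. Part (a) below is of a known type and is included for comparison.

**Theorem 3.1.** *Let $d\ge15$ and assume (1.1).*

*(a) If $m\in\mathcal V_1$, then with probability tending to one every global minimum of $F$ has $L_2$ error at most $c_5\,n^{-d/(2d-1)}$.*

*(b) There are regression functions $m\in\mathcal V_1$, depending on $n$, for which the following holds with probability tending to one. Among the patterns which carry a local minimum, all but a fraction $\exp(-Kn^{-1/4})$ carry only local minima $\mathbf w$ with*
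$$F(\mathbf w)-\min F\ge c_6\,n^{-\frac23\cdot\frac d{2d-1}}\qquad\text{and}\qquad\int|f_{\mathbf w}-m|^2\,d\omega\ge c_6\,n^{-\frac23\cdot\frac d{2d-1}}.$$

**Remark 4.** For large $d$ the two exponents are close to $1/2$ and $1/3$. The function in (b) can only be fitted by concentrating many neurons in a small set of directions. The proof shows that most local minima put no more neurons there than uniform guessing would, up to a constant factor.

## 4 Proofs

In this section $m\in\mathcal V_L$. All assertions about the data are meant for large $n$ and on an event whose probability tends to one. We include $\max_i|\epsilon_i|\le\log n$ and $\|\epsilon\|_n\le2$ in this event.

### 4.1 Auxiliary results

**The operator $T$.** We have $(Tu)(\theta)=\langle u,s_\theta\rangle$. The operator $T$ annihilates even spherical harmonics and multiplies those of odd degree $j$ by a number of modulus $\asymp j^{-d/2}$ (Rubin (1999)). With the Laplace–Beltrami operator $\Delta$ and the Sobolev space $H^{d/2}$, this gives
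$$\|Tu\|_{H^{d/2}}\le C\|u\|_2,\qquad\text{and}\qquad\|Tu\|_2\asymp\|(-\Delta)^{-d/4}u\|_2\ \text{ for odd }u.\tag{4.1}$$
Also, every smooth odd $b$ equals $T\psi$ for some $\psi$ with $\|\psi\|_2\le C\|(-\Delta)^{d/4}b\|_2$.

For $h\le1$, call $\theta_1,\dots,\theta_k$ *$h$-separated* if $\|\theta_j\pm\theta_l\|\ge h$ for $j\ne l$. Fix a smooth $\varphi$ with values in $[0,1]$ which equals $1$ near $0$ and vanishes on $[1/3,\infty)$. The *bumps*
$$b_j(x)=\varphi(\|x-\theta_j\|/h)-\varphi(\|x+\theta_j\|/h)$$
are odd and have disjoint supports. They satisfy
$$\|\Delta^db_j\|_\infty\le Ch^{-2d},\qquad\Big\|(-\Delta)^{s/2}\sum_jz_jb_j\Big\|_2^2\asymp h^{q-2s}\|z\|^2\quad(1\le s\le2d).\tag{4.2}$$
Indeed, scaling gives the two-sided bound for $s=0,1$ and the upper bound for $s=2d$, and the squared norm is log-convex in $s$.

If $T\psi=\sum z_jb_j$, then $\langle\sum z_js_{\theta_j},\psi\rangle=\|z\|^2$, and we can take $\|\psi\|_2^2\le C\|z\|^2/h$. Hence
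$$\Big\|\sum_jz_js_{\theta_j}\Big\|_2^2\ge ch\|z\|^2.\tag{4.3}$$

**Cells.** By Cover (1965), $k$ points in general position generate $2\sum_{j\le q}\binom{k-1}j$ cells. Call $i$ a *wall* of a cell if changing its $i$-th sign gives another cell. Cover's formula in $X_i^\perp$ shows that a given $i$ is a wall of at most $Ck^{q-1}$ of these cells.

Uniformly over a Vapnik–Chervonenkis class, empirical frequencies differ from $\omega(A)$ by at most $C(\sqrt{\omega(A)\log n/n}+\log n/n)$ (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). We apply this to the sets $\{|\theta^Tx|\le h\}$ and $\{s_\theta s_{\theta'}<0\}$. It follows that all regions have diameter at most $C\log n/n$, and that for all $\theta,\theta'\in\mathbb S$ and $h\ge\log n/n$,
$$\min_i|\theta^TX_i|\le C\frac{\log n}n,\qquad|\{i:|\theta^TX_i|\le h\}|\le Cnh,\tag{4.4}$$
$$|\langle s_\theta,s_{\theta'}\rangle_n-\langle s_\theta,s_{\theta'}\rangle|\le C\sqrt{\log n/n}.\tag{4.5}$$

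**Empirical processes.** On the sample, $\mathcal V_R$ is $R$ times the convex hull of $\mathcal C$. Since $\mathcal C$ has at most $Ck^q$ traces on $k$ points, Haussler's packing lemma (Matoušek (1999), Section 5.3) covers it by $Cu^{-2q}$ balls of $\|\cdot\|_n$-radius $u\le 1$. So $\mathcal V_1$ has metric entropy at most $Cu^{-2q/d}$ (van der Vaart and Wellner (1996), Theorem 2.6.9).

The critical inequality $n^{-1/2}\int_0^ru^{-q/d}du\le cr^2$ therefore holds for $r=C\eta$. The localized bounds for bounded star-shaped classes (Wainwright (2019), Sections 13.2 and 14.1) and homogeneity give, for all $R>0$ and $g\in\mathcal V_R$,
$$|\langle\epsilon,g\rangle_n|\le C\eta(\|g\|_n+R\eta),\quad\|g\|_n\le C(\|g\|_2+R\eta),\quad\|g\|_2\le C(\|g\|_n+R\eta).\tag{4.6}$$

### 4.2 Conditions for a local minimum

Let $1\le|I|\le d$ and $y_i=\pm X_i$ for $i\in I$. Let $\Sigma_I$ be the Gram matrix of these vectors, and put $b^I=\Sigma_I^{-1}\mathbf 1$ and $z^I=\sum_{i\in I}b_i^Iy_i$. Thus $y_i^Tz^I=1$ for $i\in I$. There is $\zeta=n^{-C}\le1/d$, with $C$ depending only on $d$, such that for all these choices
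$$\lambda_{\min}(\Sigma_I)\ge\zeta,\qquad|b_i^I|\ge\zeta\ \ (i\in I),\qquad|1\pm X_j^Tz^I|\ge\zeta\ \ (j\notin I).\tag{4.7}$$
To see this, note that $\det\Sigma_I\le 1$, $b_i^I\det\Sigma_I$ and $(1\pm X_j^Tz^I)\det\Sigma_I$ are polynomials. They do not vanish identically on the product of spheres, as orthonormal $y_i$ show. The modulus of such a polynomial is below $t$ with probability at most $Ct^c$, and a union bound applies. By (4.7), for each $\theta$ at most $q$ indices satisfy $|\theta^TX_i|<\zeta$.

For a cell $S$ put $y_i=S_iX_i$, and let $z_S$ be the shortest vector with $y_i^Tz_S\ge1$ for all $i$. Define
$$V(S)=\{i:y_i^Tz_S=1\},\qquad\gamma_S=1/\|z_S\|,\qquad\theta_S=\gamma_Sz_S.$$
By the Kuhn–Tucker conditions and Carathéodory's theorem, $z_S=z^I$ for some $I$ with $b^I>0$. Now (4.7) gives $V(S)=I$, $\gamma_S\ge\zeta$ and $\theta_S^Ty_j\ge(1+\zeta)\gamma_S$ for $j\notin I$. Since $\sum_ib_i^I=\|z_S\|^2$, the vector $\gamma_S\theta_S$ is a convex combination of the $y_i$ with $i\in V(S)$.

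If $\theta$ lies in the region of $S$, then every $i$ minimizing $\theta^Ty_i$ is a wall. If the minimum $\gamma$ is positive, this holds because $\theta-\gamma y_i$ is orthogonal to $y_i$ and has positive inner product with all other $y_j$. If $\gamma=0$, it holds because the $y_j$ orthogonal to $\theta$ are linearly independent. In particular, $V(S)$ consists of walls.

For a weight vector put $r=Y-f_{\mathbf w}\in\mathbb R^n$ and $t_k=(\tanh(B\theta_k^TX_i))_i$. As $F$ is convex in the outer weights, a local minimum minimizes $F$ globally in them, and
$$\eta^2K\alpha_k=\langle r,t_k\rangle_n.\tag{4.8}$$
In particular $F(\mathbf w)\le\|Y\|_n^2\le C$, so all $|r_i|$ and $|\alpha_k|$ are at most $n$.

**Lemma 4.1.** *Let $\mathbf w$ be a local minimum with $\theta_k$ in the region of $S$. If $|r_i|\ge1/n$ for all walls $i$ of $S$, then $\alpha_kr_iS_i>0$ for all $i\in V(S)$.*

**Proof.** Suppose that $\alpha_k=0$. Then small changes of $\theta_k$ give further local minima. By (4.8), the analytic function $\theta\mapsto\sum_ir_i\tanh(B\theta^TX_i)$ vanishes near $\theta_k$, hence everywhere. Then all outer weights vanish and $r=Y$. Almost surely this function is not identically zero for $r=Y$. Thus $\alpha_k\ne0$.

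Put $\xi=B^{-1/2}$. Write $x\approx x'$ if the difference is at most $n^C\xi$, and call a number *substantial* if its modulus is at least $n^{-C}$. The exponents depend only on $d$, so for large $c_1$ no substantial number is $\approx0$. Let
$$\theta=\theta_k,\qquad u_i=\theta^Ty_i,\qquad\gamma=\min_iu_i,\qquad I=\{i:u_i\le\gamma+\xi\}.$$
If $I'\subset I$ has $d$ elements, then $\theta\approx\gamma z^{I'}$, so $\gamma$ is substantial. A further $j\in I$ would satisfy $y_j^Tz^{I'}\approx1$, contrary to (4.7). Hence $|I|\le d$.

Let
$$a_i=\operatorname{sign}(\alpha_k)\,r_iS_i\,\frac{\cosh^2(B\gamma)}{\cosh^2(Bu_i)}.$$
Then $|a_i|\le n$ for all $i$, and $a_i\approx0$ for $i\notin I$. An index minimizing $u_i$ is a wall, so its $a_i$ is substantial.

Stationarity in $\theta$ means $\sum_ia_iy_i=\lambda\theta$ for some real $\lambda$, and $\lambda$ is substantial by (4.7). Taking inner products with the $y_j$, $j\in I$, yields $(a_i)_{i\in I}\approx\lambda\gamma b^I$. Therefore $\gamma$ and all $a_i$ with $i\in I$ are substantial, and $\theta\approx\gamma z^I$.

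Let $v\perp\theta$ be a unit vector. The second derivative of $nF$ along the great circle in direction $v$, divided by $4|\alpha_k|B^2/\cosh^2(B\gamma)$, equals
$$\sum_ia_i\Big(\tanh(Bu_i)(v^Ty_i)^2+\frac{u_i}{2B}\Big)+\frac{|\alpha_k|}2\sum_i\frac{\cosh^2(B\gamma)}{\cosh^4(Bu_i)}(v^Ty_i)^2.$$
It is nonnegative, and $\gamma$ is substantial. Thus
$$\sum_{i\in I}a_i(v^Ty_i)^2\ge-n^C\xi\|v\|^2\qquad(v\perp\theta).\tag{4.9}$$
Summing over an orthonormal basis of $\theta^\perp$ gives $(1-\gamma^2)\sum_Ia_i\ge-n^C\xi$. Since $\gamma\le1/2$ by (4.4) and $\gamma\sum_Ia_i\approx\lambda$, we get $\lambda>0$.

Put $\pi_i=\gamma a_i/\lambda$, so that $\sum_I\pi_i\approx1$. For $l\in I$ choose $x$ in the span of $(y_i)_{i\in I}$ with $x^Ty_i=1_{\{i=l\}}$ on $I$, and let $v=x-(x^T\theta)\theta$. Then $v^Ty_i\approx1_{\{i=l\}}-\pi_l$, and (4.9) gives $\pi_l-\pi_l^2\ge-n^C\xi$. As $\pi_l$ is substantial, it is positive. So $a_l>0$ and $b_l^I>0$.

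Finally, for $j\notin I$ we have $y_j^Tz^I\approx u_j/\gamma\ge1$, hence $y_j^Tz^I>1$ by (4.7). The Kuhn–Tucker conditions show that $z^I=z_S$ and $I=V(S)$. $\square$

For a probability distribution $\nu$ on $\mathcal C$ define
$$\Gamma_\nu u=\sum_S\nu(S)\langle u,S\rangle_nS,\qquad r_\nu=(\mathrm{Id}+\eta^{-2}\Gamma_\nu)^{-1}Y.$$
Then $r_\nu$ is the optimal residual in the problem of minimizing
$$\Big\|Y-\sum_S\nu(S)a(S)S\Big\|_n^2+\eta^2\sum_S\nu(S)a(S)^2.\tag{4.10}$$
A minimizer is $a(S)=\eta^{-2}\langle r_\nu,S\rangle_n$, and the minimal value is $\langle Y,r_\nu\rangle_n$. We write $\nu_{\mathbf S}$ for the empirical distribution of the cells of a pattern.

**Lemma 4.2.** *Let $\hat r=r_{\nu_{\mathbf S}}$. Suppose that for every $k$ there is a sign $\sigma_k$ such that $\sigma_k\langle\hat r,S_k\rangle_n\ge n^{-2}$ and $\sigma_k\hat r_iS_{k,i}\ge n^{-2}$ for $i\in V(S_k)$. Then $\mathbf S$ carries a local minimum with $F(\mathbf w)\le\langle Y,\hat r\rangle_n+1/n$.*

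**Proof.** Let $\mathbf w$ minimize $F$ subject to $\|\theta_k-\theta_{S_k}\|\le\zeta^2$ for all $k$. These caps lie in the regions of the $S_k$, and $\max_i|t_{k,i}-S_{k,i}|\le2e^{-B\zeta}\le e^{-n}$. The residual $r$ is given by the formula for $\hat r$ with $t_k$ in place of $S_k$. Hence $\max_i|r_i-\hat r_i|\le e^{-n/2}$. This gives the bound on $F(\mathbf w)=\langle Y,r\rangle_n$, and $\sigma_k\alpha_k>0$ by (4.8).

It remains to show that no $\theta_k$ lies on the boundary of its cap. Fix $k$, write $S=S_k$, and let $r^0$ be the residual after replacing $t_k$ by $S$. As a function of $\theta=\theta_k$ alone, $nF$ equals a constant plus $|\alpha_k|$ times
$$\sum_i\big(2\sigma_kr_i^0S_ie_i+|\alpha_k|e_i^2\big),\qquad e_i=1-\tanh(B\theta^Ty_i)\in\big[e^{-2B\theta^Ty_i},\,2e^{-2B\theta^Ty_i}\big].$$
At $\theta=\theta_S$ this sum is at most $n^Ce^{-2B\gamma_S}$. On the whole cap, the terms with $i\notin V(S)$ have total modulus at most $n^Ce^{-2B\gamma_S}$, and each of the other terms is at least $n^{-2}e_i$.

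On the boundary some $i\in V(S)$ satisfies $\theta^Ty_i\le\gamma_S\theta^T\theta_S=\gamma_S(1-\zeta^4/2)$. There the sum is at least $(n^{-2}e^{B\zeta^5}-n^C)e^{-2B\gamma_S}$, which exceeds its value at $\theta_S$. $\square$

### 4.3 Counting cells

Subdivide the $2d$ faces of $[-1,1]^d$ dyadically and project radially onto $\mathbb S$. This gives nested partitions of $\mathbb S$ into *cubes*. We write $S\in Q$ if $\theta_S\in Q$. We use three partitions:

- the $M\asymp\rho^{-q}$ *base cubes* of side $\asymp\rho$, where $\rho=n^{-1/(2d-1)}$, so that $\rho^d=\eta^2$;
- the cubes of *level* $1$, of side $\asymp k_1/n$ with $k_1=n^{0.52}$;
- the cubes of *level* $2$, of side $\asymp k_2/n$ with $k_2=n^{0.3}$.

For such a cube $Q$ of side $\asymp k/n$ and with centre $\theta_Q$, let $I(Q)=\{i:|\theta_Q^TX_i|\le Ck/n\}$. By (4.4), $|I(Q)|\le Ck$. For large $C$, the set $I(Q)$ contains $V(S)$ for all $S\in Q$, and $s_\theta(X_i)$ is constant on $Q$ for $i\notin I(Q)$. So the cells in $Q$ are determined by their restrictions to $I(Q)$. Hence $Q$ contains at most $Ck^q$ cells, and at most $Ck^{q-1}$ of them have a given $i$ in $V(S)$.

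Let $\chi(S)=\sigma$ if $\operatorname{sign}(\epsilon_iS_i)=\sigma$ for all $i\in V(S)$, and $\chi(S)=0$ if there is no such sign $\sigma$. Put
$$N(H)=\sum_{S\in H}2^{-|V(S)|},\qquad N=N(\mathbb S),\qquad\mu(H)=N(H)/N.$$
Given the design, the number of $S\in Q$ with $\chi(S)=\sigma$ has mean $N(Q)$. It depends on at most $Ck$ independent signs, each of which changes it by at most $Ck^{q-1}$. McDiarmid's inequality and a union bound give, for all cubes of level $l\in\{1,2\}$ and $\sigma=\pm1$,
$$\big||\{S\in Q:\chi(S)=\sigma\}|-N(Q)\big|\le Ck_l^{q-1/2}\sqrt{\log n}.\tag{4.11}$$

**Lemma 4.3.** *We have $N=(1+O(n^{-1/2}))\,(n/2)^q/q!$. There is $c_0>0$ such that $4c_0/M\le\mu(Q)\le C/M$ for every base cube $Q$.*

**Proof.** A cell is determined by $V(S)$ and its signs on $V(S)$. So at most $Cn^{q-1}$ cells have $|V(S)|<q$. If $|V(S)|=q$, a convex combination of the corresponding $y_i$ has norm $\gamma_S\le C\log n/n$. Then one of these points lies within $C\log n/n$ of the span of the others, which for given indices has probability at most $C\log n/n$. By Markov's inequality, all but $n^{q-1/2}$ cells have $|V(S)|=d$. Cover's formula now gives the first claim.

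The upper bound on $\mu(Q)$ follows from the bound on the number of cells in $Q$. For the lower bound, count the points of the concentric cube of half the side which are orthogonal to $q$ of the $X_i$. Their number is $\binom nq$ times a U-statistic with kernel in $[0,1]$ and mean at least $c\rho^q$. Since $n\rho^{2q}=n^{1/(2d-1)}$, Hoeffding's inequality shows that there are at least $c(n\rho)^q$ such vertices for every $Q$.

In the affine chart of the face, each vertex is the unique minimizer of a fixed generic linear functional on the region of one cell. These cells are distinct, and their regions lie in $Q$ by the bound on the diameter. $\square$

From now on $R$ ranges over the powers of two in $[1,1/\eta]$, and
$$\delta_R=R\eta+\sqrt R\,n^{-1/4},\qquad\beta_1=Rn^{-2/3},\qquad\beta_2=Rn^{-4/5}.$$
We put $G_g(\theta)=\langle\epsilon+g,s_\theta\rangle_n$ and $G_g(S)=G_g(\theta_S)$.

**Lemma 4.4.** *For all $R$, all $g\in\mathcal V_R$ and $l\in\{1,2\}$,*
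$$\omega\{\theta:|G_g(\theta)|\le2\beta_l\}\le C\beta_l\,n^{7/13}.$$

**Proof.** Let $t_0=\lceil n^{4/5}\rceil$, $t=\lceil t_0(\log n)^2\rceil$ and $h=n^{-1/13}$.

*Step 1.* By Maurey's argument there is $g'=(R/t_0)\sum_{j\le t_0}S_j$, with cells $S_j$, such that $\|g-g'\|_n^2\le R^2/t_0$. As long as some cell satisfies $\langle g-g',S\rangle_n>R/t_0$, add $(R/t_0)S$ to $g'$. Each such step lowers $\|g-g'\|_n^2$ by more than $R^2/t_0^2$. After at most $t_0$ steps we therefore have $\sup_\theta|G_g-G_{g'}|\le R/t_0\le\beta_l$. The resulting $g'$ lies in a set of at most $e^{Ct_0\log n}$ vectors which depends only on the design and on $R$.

*Step 2.* We claim that every subspace $W\subset\mathbb R^n$ of dimension at most $t$ satisfies
$$\omega\{\theta:\operatorname{dist}_n(s_\theta,W)^2\le c'h\}\le Cth^q\tag{4.12}$$
for a small constant $c'$. Otherwise we can choose $2t$ directions in this set which are $h$-separated. Let $\Sigma_n$ and $\Sigma$ be the empirical and the $L_2(\omega)$ Gram matrices of the corresponding $s_\theta$.

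The Gram matrix of their projections onto $W$ has rank at most $t$. Let $\Pi$ be the orthogonal projection onto a $t$-dimensional subspace of its kernel. Then $\operatorname{tr}(\Pi\Sigma_n)\le2tc'h$. On the other hand, (4.3) and (4.5) give
$$\operatorname{tr}(\Pi\Sigma_n)\ge cth-\sqrt t\,\|\Sigma_n-\Sigma\|_{\mathrm{Frobenius}}\ge t\big(ch-C\sqrt{t\log n/n}\big).$$
Since $\sqrt{t\log n/n}=o(h)$, this is a contradiction for small $c'$.

*Step 3.* Fix the design and $g'$, and let $\Psi=\omega\{|G_{g'}|\le3\beta_l\}$. Given $G_{g'}(\theta_1),\dots,G_{g'}(\theta_{j-1})$, the variable $G_{g'}(\theta_j)$ is normal with variance $D_j^2/n$. Here $D_j$ is the $\|\cdot\|_n$-distance of $s_{\theta_j}$ from the span of $s_{\theta_1},\dots,s_{\theta_{j-1}}$. Integrating from $\theta_t$ down to $\theta_1$ and using (4.12), we get
$$\mathbf E\Psi^t\le\int\prod_{j\le t}\min\Big\{1,\frac{3\beta_l\sqrt n}{D_j}\Big\}\,d\omega^{\otimes t}\le\big(C\beta_l\sqrt{n/h}+Cth^q\big)^t\le\big(C\beta_ln^{7/13}\big)^t.$$
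The last step uses $q\ge14$. So $\Psi\le eC\beta_ln^{7/13}$ outside an event of probability $e^{-t}$. A union bound over $g'$, $R$ and $l$ completes the proof. $\square$

Let $\mathcal G_R=\{g\in\mathcal V_R:\|g\|_n\le R\eta\}$, and define
$$\mathcal A(g)=\{S:\chi(S)G_g(S)>0\},\qquad\mathcal E(g)=\{S:|G_g(S)|\le\beta_2\},$$
$$U(g)=\{i:|\epsilon_i|\le|g_i|+2\delta_R\}.$$
Up to few exceptions, $\mathcal A(g)$ will be the set of cells available to a neuron when the residual is $\epsilon+g$. The next lemma shows that the distribution of these cells hardly depends on $g$.

**Lemma 4.5.** *For all $R$ and all $g\in\mathcal G_R$ we have $|U(g)|\le C\delta_Rn$ and*
$$|\mathcal E(g)|+\sum_{Q\text{ base cube}}\big||\mathcal A(g)\cap Q|-N(Q)\big|\le C\delta_RN.$$

**Proof.** Write $\delta=\delta_R$. The function $\psi_i(x)=\min\{1,(3+(|x|-|\epsilon_i|)/\delta)_+\}$ is $1/\delta$-Lipschitz, and $\psi_i(g_i)=1$ for $i\in U(g)$. Given the design, $\mathbf E\psi_i(g_i)\le|g_i|+3\delta$, and the average of these bounds is at most $4\delta$.

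The Rademacher complexity of $\mathcal V_R$ is at most $CR/\sqrt n$. By symmetrization and contraction,
$$\mathbf E\sup_{g\in\mathcal G_R}\frac1n\sum_i\big(\psi_i(g_i)-\mathbf E\psi_i(g_i)\big)\le\frac{CR}{\delta\sqrt n}\le C\delta.$$
Since $\delta\ge n^{-1/4}$, McDiarmid's inequality proves the first claim.

Call a cube of level $l$ *regular* if $G_g>\beta_l$ on all of it or $G_g<-\beta_l$ on all of it. Let $x_l$ be the fraction of irregular cubes of level $l$.

For $\theta,\theta'$ in a cube $Q$ of level $l$, the vector $s_\theta-s_{\theta'}$ is supported on $I(Q)$, and there are only polynomially many such vectors. So $\langle\epsilon,s_\theta\rangle_n$ oscillates on $Q$ by at most $C\sqrt{k_l\log n}/n\le\beta_l/2$. The oscillation of $\langle g,s_\theta\rangle_n$ is at most $\frac2n\sum_{i\in I(Q)}|g_i|$. Each $i$ belongs to $I(Q)$ for at most a fraction $Ck_l/n$ of the cubes. By the Cauchy–Schwarz inequality, the mean square of this oscillation over all $Q$ is at most $C(k_lR\eta/n)^2$.

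If $Q$ is irregular and $G_g$ oscillates on it by at most $\beta_l$, then $|G_g|\le2\beta_l$ on $Q$. Lemma 4.4 and Chebyshev's inequality therefore give
$$x_l\le C\beta_ln^{7/13}+C\Big(\frac{k_lR\eta}{n\beta_l}\Big)^2.$$
Since $n^{7/13-4/5}\le\eta\le n^{-1/4}$, this yields $x_2\le C\delta$ and $x_1\le C\delta n^{2/15}$.

Split each base cube into cubes of level 1, and split the irregular ones further into cubes of level 2. On a regular cube $Q$, the set $\mathcal A(g)\cap Q$ is one of the two sets in (4.11). An irregular cube of level 2 contains at most $Ck_2^q$ cells, and all of $\mathcal E(g)$ lies in such cubes. There are at most $C(n/k_l)^q$ cubes of level $l$. So the quantity to be bounded is at most
$$Cn^q\big(k_1^{-1/2}\sqrt{\log n}+x_1k_2^{-1/2}\sqrt{\log n}+x_2\big)\le C\delta n^q.\qquad\square$$

### 4.4 Approximation error of unevenly spread neurons

Let $\nu$ be a probability distribution on $\mathcal C$. Call a base cube *light* if $\nu(Q)<c_0/M$, and let $\tau(\nu)$ be the fraction of light base cubes. Put
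$$J(\nu)=\min_{a:\mathcal C\to\mathbb R}\Big\{\Big\|m-\sum_S\nu(S)a(S)s_{\theta_S}\Big\|_2^2+\eta^2\sum_S\nu(S)a(S)^2\Big\}\le\|m\|_2^2.$$
The main proof rests on the fact that the exponent $p$ in the next lemma exceeds one.

**Lemma 4.6.** *If $m\in\mathcal F_L$, then $\sqrt{J(\nu)}\le C(\eta+\tau(\nu)^p)$.*

**Proof.** Write $J=J(\nu)$ and $\tau=\tau(\nu)$. Since $J\le L^2$, we may assume that $\tau$ is below a small constant. Let $u$ be the optimal residual and $\Phi=Tu$. The normal equations give
$$J=\|u\|_2^2+\eta^{-2}\sum_S\nu(S)\Phi(\theta_S)^2=\langle m,u\rangle\le L\int|\Phi|\,d\omega.$$
So it suffices to prove $\int|\Phi|\,d\omega\le C(\eta+\tau^p)\sqrt J$.

In each base cube which is not light, choose as *node* a point $\theta_S$ with minimal $|\Phi(\theta_S)|$. The sum of $\Phi^2$ over all nodes is at most $M\eta^2J/c_0\le C\rho J$.

Fix a large integer $j_0$. Call a dyadic cube *full* if its $2^{j_0q}$ congruent subcubes are unions of base cubes and each of them contains a node. A full cube $Q$ of side $\ell$ satisfies
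$$\sup_Q|\Phi|\le C\Big(\max_{\text{nodes in }Q}|\Phi|+\ell^{1/2}|\Phi|_{H^{d/2}(Q)}\Big),\tag{4.13}$$
where the Sobolev–Slobodeckij seminorm is taken in the chart. Indeed, the Bramble–Hilbert lemma (Dupont and Scott (1980)), the Sobolev embedding and scaling provide a polynomial of degree less than $d/2$ within uniform distance $C\ell^{(d-q)/2}|\Phi|_{H^{d/2}(Q)}$ of $\Phi$. For large $j_0$, Markov's inequality for polynomials bounds its supremum on $Q$ by twice its maximal modulus at the nodes.

As $\tau$ is small, the $2d$ faces are full. Starting from them, subdivide a cube whenever all its children are full. This ends with a partition into full cubes. Each of these either has side $\ell\le C\rho$ or contains a subcube of side $2^{-j_0-1}\ell$ consisting of light base cubes. The cubes of the second kind satisfy $\sum\ell^q\le C\tau$. Summing over the whole partition, we get
$$\sum\ell^{2q}\le C(\rho^q+\tau^2),\qquad\sum\ell^{2q+1}\le C(\rho^d+\tau^{2p}).$$
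By (4.1), the squared seminorms add up to at most $C\|u\|_2^2\le CJ$. Hence (4.13) and the Cauchy–Schwarz inequality give
$$\int|\Phi|\,d\omega\le C\sum\ell^q\sup_Q|\Phi|\le C\big(\rho^d+\rho\tau^2+\tau^{2p}\big)^{1/2}\sqrt J.$$
Finally $\rho^d=\eta^2$, and $\rho\tau^2\le C\tau^{2p}$ because $\tau=0$ or $\tau\ge1/M$. $\square$

For a weight vector $\mathbf w$ carried by $\mathbf S$ define
$$g=m-\sum_k\alpha_ks_{\theta_{S_k}},\qquad A=\Big(K\sum_k\alpha_k^2\Big)^{1/2},\qquad\Lambda=1+L+A+\|g\|_n/\eta.\tag{4.14}$$
We call $\Lambda$ the *size* of $\mathbf w$. Since $\sum|\alpha_k|\le A$, we have $g\in\mathcal G_R$ whenever $\Lambda\le R$. At most $q$ indices satisfy $|\theta_k^TX_i|<\zeta$, and therefore
$$\sum_i|t_{k,i}-S_{k,i}|\le d,\qquad r=\epsilon+g+e\quad\text{with}\quad\sum_i|e_i|\le dA.\tag{4.15}$$

**Lemma 4.7.** *Let $R(\nu)=c_7(1+\sqrt{J(\nu)}/\eta)$ with $c_7$ sufficiently large.*

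*(a) Every weight vector satisfies $\|f_{\mathbf w}-m+g\|_2=o(\eta\Lambda)$, $\|f_{\mathbf w}-m\|_2\le C\eta\Lambda$ and*
$$(c\Lambda^2-C)\,\eta^2\le F(\mathbf w)-\|\epsilon\|_n^2\le C\Lambda^2\eta^2.$$

*(b) $\big|\min F-\|\epsilon\|_n^2\big|\le C\eta^2$.*

*(c) A local minimum carried by $\mathbf S$ has size at most $R(\nu_{\mathbf S})$.*

*(d) If $R(\nu)\le R$, then $r_\nu-\epsilon\in\mathcal G_R$, the minimizer of (4.10) satisfies $\sum\nu(S)a(S)^2\le R^2$, and $\langle Y,r_\nu\rangle_n\le\min F+CR^2\eta^2$.*

**Proof.** (a) The bound on the diameter of the regions gives $\|\tanh(B\theta_k^T\cdot)-s_{\theta_{S_k}}\|_2^2\le C\log n/n=o(\eta^2)$. This proves the first bound, and (4.6) then gives the second. Next,
$$F(\mathbf w)-\|\epsilon\|_n^2=\|g+e\|_n^2+\eta^2A^2+2\langle\epsilon,g+e\rangle_n.$$
By (4.15) and (4.6), $\|e\|_n\le dA/\sqrt n=o(\eta A)$ and $|\langle\epsilon,g+e\rangle_n|\le C\eta^2\Lambda$. This proves the third.

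(b) The lower bound follows from (a). Maurey's argument gives cells with $\|m-\frac LK\sum_kS_k\|_n\le L/\sqrt K$. So some weight vector has size at most $C$, which gives the upper bound.

(c) Let $a$ attain $J(\nu_{\mathbf S})$, and replace the outer weights by $a(S_k)/K$. By (4.6), the new vector has size at most $C(1+\sqrt{J(\nu_{\mathbf S})}/\eta)$. The replacement does not decrease $F$, so (a) gives the claim.

(d) The third bound in (a) also holds for the criterion (4.10), with $g=m-\sum\nu(S)a(S)s_{\theta_S}$, $A^2=\sum\nu(S)a(S)^2$ and $e=0$. As in (c), the minimizer has size at most $R(\nu)$. All three assertions follow. $\square$

### 4.5 Counting local minima

Let $\mathcal M_R$ be the set of patterns which carry a local minimum of size at most $R$.

**Lemma 4.8.** *For all $R$, all unions $H$ of base cubes and $\sigma=\pm1$,*
$$\sum_{\mathbf S\in\mathcal M_R}\exp\big(\sigma K\nu_{\mathbf S}(H)\big)\le N^K\exp\Big(K\big((e^\sigma-1)\mu(H)+C\delta_R\big)\Big).$$

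**Proof.** Let $\mathbf S$ carry a local minimum of size at most $R$, with $g$ and $e$ as in (4.14) and (4.15). Put $U'=U(g)\cup\{i:|e_i|>\delta_R\}$. By Lemma 4.5 and $R\le\delta_R^2\sqrt n$, we have $|U'|\le C\delta_Rn$. Define
$$\mathcal B=\mathcal A(g)\cup\mathcal E(g)\cup\{S:S\text{ has a wall in }U'\}.$$

We claim that $\mathbf S\in\mathcal B^K$. For $i\notin U'$ we have $|r_i|\ge\delta_R$ and $\operatorname{sign}r_i=\operatorname{sign}\epsilon_i$. If $S_k$ has no wall in $U'$, Lemma 4.1 thus gives $\chi(S_k)=\operatorname{sign}\alpha_k\neq0$. By (4.8), (4.15) and $\max_i|r_i|\le\log n+R$,
$$|\eta^2K\alpha_k-G_g(S_k)|\le CR\log n/n<\beta_2.$$
Hence $S_k\in\mathcal A(g)\cup\mathcal E(g)$, which proves the claim.

Each index is a wall of at most $Cn^{q-1}$ cells. So Lemma 4.5 yields
$$\sum_{S\in\mathcal B}e^{\sigma1_{\{S\in H\}}}\le N\big(1+(e^\sigma-1)\mu(H)+C\delta_R\big).$$
The sum of $\exp(\sigma K\nu_{\mathbf S}(H))$ over $\mathcal B^K$ is the $K$-th power of the left side.

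Finally, $\mathcal B$ is determined by $U'$ and by the signs of $3|\mathcal C|$ affine functions of $(g_1,\dots,g_n)$. So there are at most $e^{Cn\log n}\le e^{K\delta_R}$ possible sets $\mathcal B$. $\square$

The matching lower bound needs a residual which is consistent with the cells that it makes available. We obtain it as a fixed point.

**Lemma 4.9.** *There is $c_8>0$ with the following property. Let $R=R_n$ satisfy $\delta_R\to0$, and suppose that $R(\nu)\le R$ whenever $\tau(\nu)\le c_8\delta_R$. Then at least $N^Ke^{-CK\delta_R}$ patterns carry a local minimum with $F(\mathbf w)\le\min F+CR^2\eta^2$.*

**Proof.** Write $\delta=\delta_R$ and $\psi(x)=\min\{1,(2x-1)_+\}$. For $g\in\mathcal G_R$ put
$$\phi_g(S)=\psi\Big(\frac{\chi(S)G_g(S)}{\beta_2}\Big)\prod_{i\in V(S)}\psi\Big(\frac{\chi(S)S_i(\epsilon_i+g_i)}{2\delta}\Big).$$
This equals the indicator of $\mathcal A(g)$ unless $S\in\mathcal E(g)$ or $V(S)$ meets $U(g)$. By Lemma 4.5,
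$$\sum_{Q\text{ base cube}}\Big|\sum_{S\in Q}\phi_g(S)-N(Q)\Big|\le C\delta N.\tag{4.16}$$
So $Z_g=\sum_S\phi_g(S)\ge(1-C\delta)N$. By (4.16) and Lemma 4.3, the distribution $\nu_g=\phi_g/Z_g$ satisfies $\tau(\nu_g)\le c_8\delta$ for a suitable $c_8$.

By Lemma 4.7(d), the continuous map $g\mapsto r_{\nu_g}-\epsilon$ sends the compact convex set $\mathcal G_R\subset\mathbb R^n$ into itself. Brouwer's theorem gives a fixed point $g$. Put $\nu=\nu_g$, $r=r_\nu=\epsilon+g$ and $a(S)=\eta^{-2}G_g(S)$.

Draw $S_1,\dots,S_K$ independently from $\nu$, and let $\hat r=r_{\nu_{\mathbf S}}$. Then
$$(\mathrm{Id}+\eta^{-2}\Gamma_{\nu_{\mathbf S}})(\hat r-r)=\sum_S\nu(S)a(S)S-\frac1K\sum_ka(S_k)S_k.$$
The expected squared $\|\cdot\|_n$-norm of the right side is at most $R^2/K$, and $\Gamma_{\nu_{\mathbf S}}$ is positive semidefinite. So with probability at least $1/2$,
$$\|\hat r-r\|_n\le2R/n,\qquad\text{hence}\qquad\max_i|\hat r_i-r_i|\le2R/\sqrt n\le2\delta^2.$$
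Since $\phi_g(S_k)>0$, we have $\chi(S_k)\langle r,S_k\rangle_n>\beta_2/2$ and $\chi(S_k)S_{k,i}r_i>\delta$ for $i\in V(S_k)$. Thus Lemma 4.2 applies with $\sigma_k=\chi(S_k)$, and Lemma 4.7(d) bounds the value of the resulting local minimum.

Each pattern is drawn with probability at most $Z_g^{-K}$. So at least $Z_g^K/2$ patterns have the required property. $\square$

### 4.6 Proof of Theorem 2.1

Since $p/4=(2q+1)/(8q)>(q+1)/(4q+2)$, we have $n^{-p/4}=o(\eta)$. Hence, uniformly in $R$,
$$\delta_R^{\,p}\le4R\eta\,\big((R\eta)^{p-1}+o(1)\big).\tag{4.17}$$
By Lemma 4.6,
$$R(\nu)\le C\big(1+\tau(\nu)^p/\eta\big).\tag{4.18}$$
For constant $R$, (4.17) gives $\delta_R^p=o(\eta)$. So Lemma 4.9 applies with a sufficiently large constant $R=R_0$. The local minima it provides are admissible, and
$$|\mathcal M|\ge N^K\exp(-c_9K\delta_{R_0}).\tag{4.19}$$

By Lemma 4.7(a) and (b), local minima of size at most $R_0$ satisfy both bounds in part (b) of the theorem. Call a pattern *bad* if it carries an admissible local minimum of size $\Lambda>R_0$.

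Let $\mathbf S$ be bad, and choose $R$ with $R/2<\Lambda\le R$. Admissibility and Lemma 4.7 give $R\eta\le C\sqrt{c_2}+o(1)$. Lemma 4.7(c) and (4.18) give $\tau(\nu_{\mathbf S})^p\ge cR\eta$ if $R_0$ is large. Comparing with (4.17), we find
$$\tau(\nu_{\mathbf S})\ge\Theta\,\delta_R,$$
where the constant $\Theta$ can be made arbitrarily large by decreasing $c_2$.

Let $H$ be the union of the base cubes which are light for $\nu_{\mathbf S}$. By Lemma 4.3, $\nu_{\mathbf S}(H)\le\mu(H)/4$ and $\mu(H)\ge4c_0\Theta\delta_R$. By Lemma 4.8 with $\sigma=-1$, the number of bad patterns with given $R$ and $H$ is at most
$$N^K\exp\Big(K\big(\tfrac14\mu(H)-(1-e^{-1})\mu(H)+C\delta_R\big)\Big)\le N^K\exp\big(-(c_0\Theta-C)K\delta_R\big).$$
There are at most $C2^M\log n\le e^{K\delta_{R_0}}$ pairs $(R,H)$. Choose $c_2$ so small that $c_0\Theta-C\ge c_9+2$. Then at most $N^K\exp(-(c_9+1)K\delta_{R_0})$ patterns are bad. Together with (4.19) and $\delta_{R_0}\ge n^{-1/4}$, this proves (b).

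All other patterns of $\mathcal M$ lie in $\mathcal M_{R_0}$, and Lemma 4.8 with $H=\emptyset$ gives $|\mathcal M_{R_0}|\le N^Ke^{CK\delta_{R_0}}$. Since $\delta_{R_0}\le Cn^{-1/4}$, part (a) follows from (4.19) and Lemma 4.3. $\square$

### 4.7 Proof of Corollary 2.1

Take $c_2$ and $c_3$ from Theorem 2.1 for the class $\mathcal F_1$. Every local minimum satisfies $F(\mathbf w)\le\|Y\|_n^2\le\min F+L^2+o(1)$. So all local minima are admissible if $L^2<\min\{1,c_2\}$.

For the second assertion choose $R\in[2L/\eta,4L/\eta)$. Then $m\in\mathcal G_R$ and $2L\le\delta_R\le5L$. If $L$ is small, (4.16) gives a cell $S$ with $\phi_m(S)>0$. For the pattern $(S,\dots,S)$ we have
$$\hat r=Y-\frac{G_m(S)}{1+\eta^2}\,S,\qquad|G_m(S)|\le L+o(1).$$
Hence $\chi(S)\langle\hat r,S\rangle_n\ge\eta^2\beta_2/4$, and $\chi(S)\hat r_iS_i\ge L/2$ for $i\in V(S)$. By Lemma 4.2 this pattern carries a local minimum.

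By Lemma 4.7, its network is within $o(1)$ of a multiple of $s_{\theta_S}$ in $L_2(\omega)$. The multiples of threshold neurons form a closed subset of $L_2(\omega)$. This set does not contain the continuous function $m\ne0$, so $m$ has positive distance from it. $\square$

### 4.8 Proof of Theorem 2.2

Take $k\asymp\rho^{-q}$ directions which are $\rho$-separated, and let $b_j$ be the corresponding bumps. For $z\in\{0,1\}^k$ put
$$m_z=T\Big(c\rho^{2d}(-\Delta)^d\sum_jz_jb_j\Big).$$
By (4.1) and (4.2), $m_z\in\mathcal F_L$ for small $c$, and
$$\|m_z-m_{z'}\|_2^2\asymp\rho^{2d-1}\|z-z'\|^2=\|z-z'\|^2/n.$$
So the Kullback–Leibler divergence between the sample distributions of neighbouring $z$ and $z'$ is bounded. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives the lower bound $ck/n\asymp\eta^2$. $\square$

### 4.9 Proof of Theorem 3.1

Here $L=1$. By Lemma 4.7(a) and (b), global minima have size at most $C$. This proves (a).

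For (b), let $u=\kappa\eta^{2/3}$ with a small constant $\kappa>0$. The constants $c,C$ below do not depend on $\kappa$. Put $h=u^{3/d}$ and $k=\lfloor h/u^2\rfloor$, so that $kh^q\le u$. Choose $k$ directions which are $h$-separated in a cap of radius $Cu^{1/q}$, and let $b$ be the sum of the corresponding bumps. Since this radius exceeds $h$ and $\rho$, the support of $b$ lies in a union $H$ of base cubes with $\mu(H)\le Cu$.

Let
$$a=\frac{c\,h^{2d-q}}k(-\Delta)^db,\qquad m=Ta,\qquad b=T\psi.$$
For small $c$, (4.1) and (4.2) give $\int|a|\,d\omega\le1$ and
$$\|m\|_2\le C\sqrt{h/k}\le Cu,\qquad\|\psi\|_2\le C\sqrt{k/h}\le C/u,\qquad\langle m,\psi\rangle=\langle a,b\rangle\ge c.$$

As $J(\nu)\le\|m\|_2^2$, there is $R\asymp u/\eta$ with $R(\nu)\le R$ for all $\nu$. It satisfies $\delta_R\le Cu$. By Lemma 4.7(c), $\mathcal M_R$ is the set of all patterns which carry a local minimum. Lemmas 4.9 and 4.8 give
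$$|\mathcal M_R|\ge N^Ke^{-CKu},\qquad\sum_{\mathbf S\in\mathcal M_R}e^{K\nu_{\mathbf S}(H)}\le N^Ke^{CKu}.$$
By Markov's inequality, $\nu_{\mathbf S}(H)\le Cu$ for all but a fraction $e^{-Ku}\le\exp(-Kn^{-1/4})$ of these patterns.

Let $\mathbf w$ be a local minimum carried by such a pattern, with $g$ as in (4.14). By the Cauchy–Schwarz inequality,
$$|\langle m-g,\psi\rangle|=\Big|\sum_{j=1}^K\alpha_jb(\theta_{S_j})\Big|\le R\sqrt{\nu_{\mathbf S}(H)}\le C\frac{u^{3/2}}\eta=C\kappa^{3/2}.$$
For small $\kappa$ it follows that $\langle g,\psi\rangle\ge c$, so $\|g\|_2\ge cu$. Lemma 4.7(a) now gives $\|f_{\mathbf w}-m\|_2\ge cu$, and then $\Lambda\ge cu/\eta$. By Lemma 4.7(a) and (b), $F(\mathbf w)-\min F\ge cu^2$. Since $u^2=\kappa^2\eta^{4/3}$, this proves (b). $\square$
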